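# Saturation and runaway of the energy in periodically driven next-generation neural mass models

Claude

*Autonomous unpublished manuscript*

**The next-generation neural mass model with fast synapses is Hamiltonian for a homogeneous population, and weak heterogeneity acts as friction. We ask which bounded periodic currents can pump unlimited energy into it as the friction vanishes. Apart from a marginal case, the answer does not depend on the sign or strength of the nonzero coupling. If the current does not lock an isolated neuron, every solution stays bounded for all time, uniformly in sufficiently weak heterogeneity. No continuity of the current is needed. If the current does lock the neuron, an open set of states runs away in the homogeneous limit. For weak heterogeneity these states approach a stable periodic response, whose energy and spike amplitudes we give explicitly to leading order.**

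Next-generation neural mass models describe the mean activity of populations of quadratic integrate-and-fire (QIF) neurons [1]. Andrean and Pedersen [2] showed that the model with fast synapses is near-Hamiltonian, and used its energy to explain bursting under a periodic current. They took the time course of the energy from simulations. This leaves open how much energy a current can supply. The answer is not evident, since the driven model can be chaotic [1], and coupling can strongly enhance resonance in related models [3].

In mechanics, the corresponding question is Littlewood's boundedness problem. Invariant curves settle it for many superlinear oscillators [4, 5], and for certain asymptotically linear or singular ones [6, 7]. The small-twist theorems used in the latter cases require several derivatives of the perturbation, which a square-wave current does not supply. In other oscillators, rough driving can actually produce unbounded motion [8, 9].

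We answer the question for all bounded periodic currents outside a marginal case. The main step is a small-twist theorem that needs convergence of only one derivative and lets the higher ones diverge. Its proof borrows the renormalization of commuting maps from the theory of twist maps and circle diffeomorphisms [10, 11].

## The driven population and the isolated neuron

The firing rate $R>0$ and mean voltage $V$ obey

$$R'=\delta+2RV,\qquad V'=V^2-\pi^2R^2+JR+q(T). \tag{1}$$

Here $\delta\ge0$ measures heterogeneity and $J\neq0$ is the coupling, scaled to $\pm1$ in [2]. The total current $q=\lambda+i(T)$ is bounded, measurable and $P$-periodic unless stated otherwise. We use the energy $H$ of [2] and a positive companion $E$,

$$H=\frac{V^2}{R}+\pi^2R-J\log R+\frac qR,\qquad E=\frac{1+V^2+\pi^2R^2}{R}.$$

The sublevel sets of $E$ are compact, $|\log R|\le\log E$, and $|H|\le CE$, where $C$ denotes a generic constant. In terms of the Kuramoto order parameter $Z$, $E=2\pi(1+|Z|^2)/(1-|Z|^2)$. Thus $E\to\infty$ means complete synchrony.

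An isolated neuron obeys $v'=v^2+q$. The substitution $v=-\psi'/\psi$ gives Hill's equation

$$\psi''+q(T)\psi=0, \tag{2}$$

and spikes are zeros of $\psi$. Let $M$ be the period matrix of (2). There are three cases:

- The neuron *drifts* if all solutions are bounded, that is, if $|\operatorname{tr}M|<2$ or $M=\pm\mathrm{Id}$.
- It is *locked* if $|\operatorname{tr}M|>2$. This includes locking to a silent state.
- It is *marginal* otherwise. For a given waveform $i(T)$, this happens only for a discrete set of $\lambda$ [12].

**Theorem 1 (saturation).** *Suppose that the isolated neuron drifts. For every compact set of initial states there are $\delta_0>0$ and $E_{\max}$ such that the solutions of (1) satisfy $E(T)\le E_{\max}$ for all $T\ge0$ and all $0\le\delta\le\delta_0$.*

**Theorem 2 (runaway).** *Suppose that the isolated neuron is locked. Let $\psi\not\equiv0$ solve (2) with $\psi(T+P)=\mu\psi(T)$, $|\mu|>1$, and put $m(T)=\int_{-\infty}^T\psi^2$. There is a nonempty open set $\mathcal O$ of initial states with the following properties.*

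*(a) For $\delta=0$, every solution starting in $\mathcal O$ has $E(T)\asymp|\mu|^{2T/P}$.*

*(b) For small $\delta>0$ there is an asymptotically stable $P$-periodic solution, which attracts any given compact subset of $\mathcal O$ once $\delta$ is small enough. Along it, uniformly in $T$ as $\delta\to0$,*

$$\frac{\delta}{R}\to\frac{\psi^2}{m},\qquad \delta H\to\frac{\psi'^2+q\psi^2}{m}. \tag{3}$$

*Near each zero $T_k$ of $\psi$, its firing rate has a spike of height*

$$R_{\max}=\frac{\psi'(T_k)^2}{\pi^2\,\delta\,m(T_k)}\,\big(1+o(1)\big). \tag{4}$$

No criterion independent of $J$ can cover the marginal case. Take $q\equiv0$ and $\delta=0$. For $J>0$ the level sets of the conserved $H$ are compact. For $J<0$ every solution is unbounded, because the right side of (8) below is then positive and bounded away from zero for bounded $x$.

## Locking gives explicit energies and spike amplitudes

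We first prove Theorem 2. In the variables $Q=(1/R,\,-V/R,\,H-q/R)$, system (1) becomes

$$\begin{aligned}
Q_1'&=2Q_2-\delta Q_1^2,\\
Q_2'&=Q_3-qQ_1-\delta Q_1Q_2-J(1+\log Q_1),\\
Q_3'&=-2qQ_2-\delta Q_2^2+\delta(\pi^2-JQ_1),
\end{aligned} \tag{5}$$

on the surface

$$Q_1(Q_3-J\log Q_1)=Q_2^2+\pi^2, \tag{6}$$

which is a closed subset of $\mathbb R^3$. For large $E$ we have $|Q|\asymp E$. Since $Q_1+Q_3=E+O(\log E)$ has derivative at most $CE$, solutions exist for all $T\ge0$.

*Growth.* Without the terms containing $\delta$ or $J$, system (5) is linear. It is solved by $(\phi^2,\phi\phi',\phi'^2)$ for every solution $\phi$ of (2), so its period matrix has eigenvalues $\mu^2,1,\mu^{-2}$.

Write $Q=ke+Q^\perp$, where $e=(\psi^2,\psi\psi',\psi'^2)(0)$ and $Q^\perp$ lies in the span of the other two eigenvectors. Choose a norm in which $Q^\perp$ is not expanded, and set

$$\mathcal O=\{k>k_0,\ |Q^\perp|<k\}.$$

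This set meets (6): take $V=-\psi'(0)/\psi(0)$ and $R$ small, or $V=0$ and $R$ large if $\psi(0)=0$.

By Gronwall's inequality, the period map on $\mathcal O$ differs from the linear one by $O(\log k+\delta k^2)$ while $\delta k\le\eta$. For $k_0$ large and $\eta$ small, this error is below $(\mu^2-1)k/3$. The orbit then stays in $\mathcal O$, and $k$ grows geometrically. For $\delta=0$ this continues forever, with successive ratios $\mu^2+O(k^{-1}\log k)$. The errors are summable, which proves (a).

*The limiting system.* For $\delta>0$ put $\hat Q=\delta Q$. Up to an error $O(\delta|\log\delta|)$ on bounded parts of the surface,

$$\hat Q_1'=2\hat Q_2-\hat Q_1^2,\quad \hat Q_2'=\hat Q_3-q\hat Q_1-\hat Q_1\hat Q_2,\quad \hat Q_3'=-2q\hat Q_2-\hat Q_2^2. \tag{7}$$

This system has the solutions $(\phi^2,\phi\phi',\phi'^2)/(1+\int_0^T\phi^2)$. If $\phi$ has a nonzero Floquet component along $\psi$, they converge to the periodic solution $\hat Q_*=(\psi^2,\psi\psi',\psi'^2)/m$, locally uniformly in $\phi$.

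Take an orbit from a compact subset of $\mathcal O$, at the first period for which $\delta k>\eta$. By (6), $\hat Q$ is then within $o(1)$ of a fixed compact set of initial values of such solutions. For small $\delta$, the orbit therefore enters any prescribed ball around $\hat Q_*(0)$.

*Stability.* Arrange $\hat Q$ as the symmetric matrix $\Sigma$ with rows $(\hat Q_1,\hat Q_2)$ and $(\hat Q_2,\hat Q_3)$. Then (7) reads

$$\Sigma'=\mathcal A\Sigma+\Sigma\mathcal A^{\top}-\Sigma e_1e_1^{\top}\Sigma,$$

where $\mathcal A$ is the matrix of (2) as a first-order system. The linearization at $\hat Q_*$ is the symmetric square of the system with matrix $\mathcal A-\Sigma e_1e_1^\top$. That system has the solution $(\psi,\psi')/m$ and trace $-m'/m$, so both its multipliers equal $1/\mu$. Hence all multipliers of $\hat Q_*$ equal $\mu^{-2}$, and in a suitable norm the period map of (7) contracts small balls around $\hat Q_*(0)$.

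To carry this over to (5), we must control the logarithm. Let $\Delta$ denote the difference between two solutions starting in such a ball. Outside short time intervals around the zeros of $\psi$, $Q_1$ is of order $1/\delta$, so $|\Delta\log Q_1|=O(\delta)|\Delta Q|$. Inside these intervals, $Q_3$ is of order $1/\delta$, and the logarithm of (6) gives

$$|\Delta\log Q_1|\le|\Delta Q_2|/\pi+C\delta\big(|\Delta Q_3|+|\Delta\log Q_1|\big).$$

Thus $|\Delta\log Q_1|\le C|\Delta Q|$ there.

Choose first the intervals, then the ball, then $\delta$ small. The linear equation for $\Delta Q$ then has coefficients arbitrarily close in $L^1$ to those of the linearization at $\hat Q_*$. The period map therefore contracts the part of the surface lying in the ball into itself.

Its fixed point gives the periodic solution, and (3) follows because the ball can be arbitrarily small. Finally, $R=(Q_3-J\log Q_1)/(Q_2^2+\pi^2)$ and $Q_2$ changes sign near $T_k$, which yields (4). ∎

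## Invariant curves confine the energy when the neuron drifts

For $\delta=0$, the variable $x=(\pi R)^{-1/2}$ satisfies $x'=-Vx$ and

$$x''+q(T)x=\frac1{x^3}-\frac{J}{\pi x}. \tag{8}$$

This is the Kapchinskij–Vladimirskij envelope equation of a round particle beam [13, 14], with inhibition in the role of space charge. We remove $q$ by a classical substitution [15].

If the neuron drifts, $M$ is conjugate to a rotation. There are then solutions $\psi_1,\psi_2$ of (2), with Wronskian one, for which $\rho=(\psi_1^2+\psi_2^2)^{1/2}$ is $P$-periodic. It satisfies $\rho''+q\rho=\rho^{-3}$. With $x=\rho X$, $d\tau=dT/\rho^2$ and dots for $d/d\tau$,

$$\ddot X+X=\frac1{X^3}-\frac{a(\tau)}X,\qquad a=\frac{J\rho^2}{\pi}.$$

The function $a$ has period $L=\int_0^P\rho^{-2}dT$, and $\ddot a$ is bounded. We move the origin of time so that $\dot a(0)=0$.

The action-angle variables of the equation with $a=0$ are given by

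$$X^2=I\,|1-re^{\mathrm i\vartheta}|^2,\qquad X\dot X=2Ir\sin\vartheta,\qquad r=\sqrt{1-1/I}.$$

In these variables the Hamiltonian is

$$h=2I+\frac{a(\tau)}2\big(\log I+G\big),\qquad G(\vartheta,I)=\log|1-re^{\mathrm i\vartheta}|^2. \tag{9}$$

The area form is a constant multiple of $dR\,dV/R^2$, and $I\asymp E$. We write $G_0(\vartheta)=\log(2-2\cos\vartheta)$ for the limit of $G$ as $I\to\infty$. The next two lemmas are proved in the Supplementary Material.

**Lemma 1.** *There are smooth coordinates $z=(\theta,y)=(\vartheta,\varepsilon I)+o(1)$ in which the period map of (9) is*

$$F(z)=z+(\alpha,0)+\varepsilon f_\varepsilon(z), \tag{10}$$

*where, on every compact annulus in $y>0$ and as $\varepsilon\to0$,*

$$f_\varepsilon\to f=\big(c/y,\,-K'(\theta)\big)\ \text{ in }C^1,\qquad |D^kf_\varepsilon|\le C_k\,\varepsilon^{1-k}\quad(k\ge1). \tag{11}$$

*Here $\alpha=2L$, $c=JP/2\pi$, and $K$ is a $2\pi$-periodic $C^2$ function.*

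**Lemma 2.** *Consider any family of exact area-preserving maps satisfying (10) and (11), with $\alpha\in\mathbb R$, $c\ne0$ and $K$ periodic and $C^2$. Along a sequence $\varepsilon\to0$, the maps have invariant closed curves that go around a fixed compact annulus. Each curve has a $C^3$ parametrization in which the map is an irrational rotation.*

We can now prove Theorem 1. The period map of (9) is exact, so the lemmas give invariant discs $\mathcal D$ that exhaust the half-plane $R>0$. This settles the case $\delta=0$.

For $\delta>0$, fix a disc containing the initial states, and let $F_\delta$ be the period map of (1). With respect to $dR\,dV/R^2$, the divergence of (1) is $-2\delta/R$. The area of $F_\delta(\mathcal D)$ therefore has a negative derivative at $\delta=0$.

Near $\partial\mathcal D$, use the parameter $t$ of Lemma 2 and an outward coordinate $n$, scaled so that the area element on the curve is $dt\,dn$. Since $F_0$ preserves area,

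$$F_\delta(t,n)=\big(t+\omega_0+O(|n|+\delta),\ \ n+\delta\,d(t)+O(n^2+\delta^2)\big),\qquad \oint d(t)\,dt<0.$$

The rotation is irrational, so for some $N$ the sum $\sum_{j<N}d(t+j\omega_0)$ is negative for every $t$. For small $\delta>0$, $F_\delta^N$ then maps $\partial\mathcal D$, and hence $\mathcal D$, into $\mathcal D$. Solutions are uniformly bounded over the intervening times of length $NP$. ∎

## Periodicity cannot be dropped

Theorem 1 does not extend to all currents for which (2) is stable. *For every $J\ne0$ and $\lambda>0$ there are smooth nonperiodic currents, uniformly as close to $\lambda$ as desired, for which all solutions of (2) are bounded but $H$ grows linearly along a solution of (1) with $\delta=0$.*

Take a smooth bump $b\le0$, $b\not\equiv0$, supported in $(0,\pi/2)$. Start (9) at $\vartheta=0$ with $I$ large, and define inductively

$$a(\tau)=\frac{J}{\pi\sqrt\lambda}+\kappa\sum_{k\ge0} b(\tau-\tau_k),$$

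where $\kappa>0$ is small and $\tau_k$ is the time at which $\vartheta=2\pi k$. We have $\dot\vartheta=2+O(1/I)$ and $\dot h=\dot a(\log I+G)/2$. Each bump therefore changes $h$ by

$$\frac\kappa2\int\dot b(s)G_0(2s)\,ds+o(1)\qquad(I\to\infty).$$

This is positive, because $G_0(2s)$ increases on $(0,\pi/2)$. Hence $I$ grows linearly.

Now set $\rho=(\pi a/J)^{1/2}$, $dT=\rho^2d\tau$ and $q=\rho^{-4}-\rho''/\rho=\lambda+O(\kappa)$. Equation (2) has the bounded solutions $\rho\cos\tau$ and $\rho\sin\tau$, while $H\asymp I$. ∎

## Conclusions

Coupling shifts the frequency of collective oscillations. Outside the marginal case, however, it does not affect whether a bounded periodic current can drive some state to complete synchrony. Even a current tuned to the collective frequency has a bounded effect as $\delta\to0$ if the isolated neuron drifts. If the neuron is locked and fires, (4) gives the height of every spike of the resulting burst from one solution of a linear equation.

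Theorem 1 also shows that all solutions of the beam envelope equation (8) are bounded in any periodic channel that is stable without space charge, including channels with piecewise constant focusing. We know of no earlier proof of this, even for smooth focusing.

The proof gives no practical value of $E_{\max}$. In the locked case other attractors may coexist with the one found here, and we have not classified the marginal currents.

---

# Supplementary Material

## The period map at high energy: proof of Lemma 1

Let $\varepsilon I$ range over a compact subset of $(0,\infty)$. Put $\ell=\log(1/\varepsilon)$ and $\Pi=\varepsilon/(\varepsilon+|\vartheta|)$, where $|\vartheta|$ is the distance to $2\pi\mathbb Z$. Then $\varepsilon\le C\Pi$, and $\int\Pi\,d\vartheta=O(\varepsilon\ell)$ over a turn.

The function $1-re^{\mathrm i\vartheta}$ has modulus comparable to $\varepsilon+|\vartheta|$. All its derivatives with respect to $(\vartheta/\varepsilon,\varepsilon I)$ are $O(\varepsilon)$. Hence

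$$|G|\le C\ell,\qquad|\partial_\vartheta^k\partial_I^jG|\le C_{kj}\,\varepsilon^{j-k}\,\Pi\quad(j+k\ge1). \tag{S1}$$

Moreover, $G$ has zero mean in $\vartheta$.

*Coordinates and displacement.* Define

$$\Lambda=\log(\varepsilon I)+G,\qquad y=\varepsilon I+\frac{\varepsilon a\Lambda}4,\qquad\Omega=2+\frac a2\Lambda_I.$$

Since $2y/\varepsilon$ differs from $h$ by a function of time only,

$$\dot\vartheta=\Omega,\qquad\dot y=\varepsilon\dot a\Lambda/4. \tag{S2}$$

At $\tau=0$ and $\tau=L$ we use $y$ together with the angle

$$\theta=\vartheta-\frac{a(0)}4\int_0^\vartheta G_I(s,y/\varepsilon)\,ds=\vartheta+O(\varepsilon^2\ell).$$

Over one period, $\vartheta=\theta_0+2\tau+O(\varepsilon)$. Along the solution, $G$ therefore differs from $G_0(\theta_0+2\tau)$ by at most $C\log(1+C\varepsilon/|\theta_0+2\tau|)$. It follows that $y=y_0+O(\varepsilon)$ and

$$\int_0^L\big|\Lambda-\log y_0-G_0(\theta_0+2\tau)\big|\,d\tau=O(\varepsilon\ell). \tag{S3}$$

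Set $K(\theta)=\frac12\int_0^L(a-a(0))\,G_0(\theta+2\tau)\,d\tau$. Both $a-a(0)$ and $\dot a$ vanish at the endpoints, so

$$K'=-\frac14\int_0^L\dot a\,G_0(\theta+2\tau)\,d\tau,\qquad K''=\frac18\int_0^L\ddot a\,G_0(\theta+2\tau)\,d\tau.$$

As $\ddot a$ is bounded and $G_0$ has only logarithmic singularities, $K''$ is Hölder continuous with exponent $1/2$. Also $\frac12\int_0^La\,d\tau=JP/2\pi=c$. Integrating (S2) gives $f_\varepsilon=f+O(\varepsilon\ell)$.

*First derivatives.* Our constants depend on $a$ only through $L$ and bounds on $a,\dot a,\ddot a$. By approximation, we may therefore take $a$ smooth in this step.

As in [5], we use $\vartheta$ as the independent variable:

$$\frac{d\tau}{d\vartheta}=\frac1\Omega,\qquad\frac{dy}{d\vartheta}=\frac{\varepsilon\dot a\Lambda}{4\Omega}.$$

Here $I=I(\vartheta,\tau,y)$, with $I_y=2/(\varepsilon\Omega)$ and $I_\tau=-\dot a\Lambda/(2\Omega)=O(\ell)$. By (S1),

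$$\Lambda_I=\varepsilon/y+O(\varepsilon\ell\Pi),\qquad\Lambda_{II}=-\varepsilon^2/y^2+O(\varepsilon^2\ell\Pi).$$

Let $(d\tau,dy)$ be a variation at fixed $\vartheta$, and put $W=(-2\,d\tau,dy)$. Differentiating the system, and returning to $\tau$ as the parameter along the solution, gives

$$\dot W=\left[\varepsilon\begin{pmatrix}-\dot a/(4y)&-a/(2y^2)\\-\ddot a\Lambda/8&\dot a/(4y)\end{pmatrix}+O(\varepsilon\ell\Pi)\right]W.$$

The coefficient matrix has $L^1$ norm $O(\varepsilon)$. Using (S3) and $\int\dot a=\int\ddot a=0$, we obtain

$$W(L)=\big[\mathrm{Id}+\varepsilon Df+O(\varepsilon^2\ell^2)\big]W(0).$$

At both endpoints $\dot y=0$. In terms of the corresponding variation at fixed time, we therefore have there

$$W=\Big(\frac{2\,d\vartheta}\Omega,\ dy\Big)=\Big(\Big[1-\frac{\varepsilon a(0)}{4y}\Big]d\theta,\ dy\Big)+O(\varepsilon^2\ell)\,|dz|.$$

The factor in square brackets agrees at the two endpoints up to $O(\varepsilon^2)$. Hence

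$$Df_\varepsilon=Df+O(\varepsilon\ell^2). \tag{S4}$$

*Higher derivatives.* In the variables $((\vartheta-2\tau)/\varepsilon,\varepsilon I)$, all state derivatives of the vector field of (9) are bounded, by (S1). So are those of its flow over one period, and those of the near-identity change from $(\vartheta/\varepsilon,\varepsilon I)$ to $(\theta/\varepsilon,y)$. This gives the crude bound $|D^kF|\le C_k\varepsilon^{-k}$.

For fixed $z$, consider $g(\zeta)=Df_\varepsilon(z+\varepsilon\zeta)-Df(z)$ on the unit disc. By (S4) and Hölder continuity, $\|g\|_{C^0}\le C\varepsilon^{1/2}$. By the crude bound, $\|g\|_{C^j}\le C_j\varepsilon^{-2}$ for every $j$. Interpolation yields

$$\|g\|_{C^k}\le C\|g\|_{C^0}^{4/5}\|g\|_{C^{5k}}^{1/5}\le C_k,$$

which is the second part of (11). ∎

## Renormalization of the period map: proof of Lemma 2

We use Moser's twist theorem in the following form [16]. Let $\nu$ be smooth on a compact interval, with $\nu'\ne0$. Suppose that smooth annulus maps converge in $C^\infty$ to $(\xi,w)\mapsto(\xi+\nu(w),w)$, and that every closed curve $C^1$-close to a horizontal circle meets its image. Then the maps eventually have invariant curves, with slopes tending to zero, on which they are $C^3$-conjugate to irrational rotations.

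We work on the universal cover and write $U$ for the shift of $\theta$ by $2\pi$. Exactness means that $F^*\varpi-\varpi=dS$, where $S$ is a periodic function and $\varpi$ is a periodic one-form whose differential is the area form.

*Step 1: averaging.* Let $\bar K(\theta)=\lim_n\frac1n\sum_{j<n}K(\theta+j\alpha)$. The limit exists in $C^2$, and is constant if $\alpha/2\pi$ is irrational. Add a constant so that $e^{-\bar K/c}$ has mean one, and put

$$\varphi=\int_0^\theta e^{-\bar K/c},\qquad Y=ye^{\bar K/c}.$$

This $C^2$ change of variables commutes with the shifts by $\alpha$ and $2\pi$. It takes the averaged field $(c/y,-\bar K')$ to $(c/Y,0)$.

The means of $f$ and $Df$ over long blocks of the rotation converge uniformly to the averaged field and its derivative. Grouping the iterates into such blocks, and applying Gronwall's inequality to orbits and their variations, gives

$$F^n(\varphi,Y)=(\varphi+n\alpha+n\varepsilon c/Y,\ Y)+o(1)\quad\text{in }C^1, \tag{S5}$$

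uniformly for $0\le n\le2/\varepsilon$ on compact annuli.

*Step 2: an ordered periodic orbit.* Take $\varepsilon=1/N$ with $N$ prime. Choose an integer $p$, not divisible by $N$, such that $2\pi p-N\alpha$ has the sign of $c$ and modulus in $[2\pi,6\pi]$. Along a subsequence these numbers converge to some $\beta$. By (S5),

$$A:=F^NU^{-p}\to(\varphi+c/Y-\beta,\ Y)\quad\text{in }C^1.$$

The points whose $\varphi$ is unchanged by $A$ form a graph $\Gamma$, which tends in $C^1$ to the line $Y=c/\beta$. By exactness $A\Gamma$ meets $\Gamma$, so $A$ has a fixed point $z_0$.

All images of $z_0$ under $F$ and $U$ are fixed by $A$, and so lie on $\Gamma$. Label them $z_m$, $m\in\mathbb Z$, in order of increasing $\varphi$. Since $F$ is $C^1$-close to a shift, it preserves this order. There are at most $N$ points per turn, and $F^N=U^p$ on them with $p,N$ coprime. Thus $U$ shifts the labels by $N$, and $F$ shifts them by $p$.

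For each $m$, let $g_m=F^jU^l$, where $jp+lN=m$ and $0\le j<N$. This map shifts the labels by $m$, and is uniformly Lipschitz by (S5). Any gap between consecutive points is carried to any other by some $g_m$. All gaps are therefore comparable, and so are of order $\varepsilon$. We put $B=g_1=F^{j_1}U^{l_1}$.

*Step 3: magnification.* Use the affine coordinates $(u,w)=\varepsilon^{-1}\mathcal T(z-z_0)$, where $\mathcal T$ is the Jacobian of $(\varphi,Y)$ at $z_0$. By (11), in these coordinates $DF=\mathrm{Id}+O(\varepsilon)$ and $D^kF=O(\varepsilon)$ for each $k\ge2$. By the chain rule and induction on $k$, all derivatives of $F^n$ are bounded for $n\le2N$.

Now $A$ fixes the origin. The map $B$ sends it to $z_1$, at a distance of order one and in an asymptotically horizontal direction. The first derivatives are given by (S5). Along a subsequence we therefore have, in $C^\infty$ on compact sets,

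$$A\to(u+sw,\ w),\qquad B\to(u+b+\kappa sw,\ w),$$

where $s=-\beta^2/c\ne0$, $b>0$ and $\kappa=\lim j_1/N\in[0,1]$.

*Step 4: gluing by $B$.* Restrict to $|sw|\le b/10$, and let $\Psi_0(\xi,w)=((b+\kappa sw)\xi,\,w)$. Take a smooth $\chi$ equal to $0$ for $\xi\le1/4$ and to $1$ for $\xi\ge3/4$. On $-1/4\le\xi\le5/4$ set

$$\Psi(\xi,w)=(1-\chi(\xi))\,\Psi_0(\xi,w)+\chi(\xi)\,B\Psi_0(\xi-1,w).$$

Then $\Psi(\xi+1,w)=B\Psi(\xi,w)$ for $|\xi|\le1/4$, and this relation extends $\Psi$ to $|\xi|\le10$. Since $\Psi\to\Psi_0$ in $C^\infty$, it is an embedding.

Because $A$ and $B$ commute, $\Psi^{-1}A\Psi$ defines a map of a slightly narrower annulus, with $\xi$ taken modulo one. It converges in $C^\infty$ to the twist map with $\nu(w)=sw/(b+\kappa sw)$.

To check the intersection property, lift a nearly horizontal closed curve to an arc from $z$ to $Bz$. The area form descends to the annulus, since $B$ preserves it. By Stokes' theorem, the signed area between the curve and its image is, up to sign,

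$$S_A(Bz)-S_A(z)-S_B(Az)+S_B(z),$$

where $S_A=\sum_{n<N}S\circ F^n$ and $S_B=\sum_{n<j_1}S\circ F^n$. This vanishes, because $S_B+S_A\circ B$ and $S_A+S_B\circ A$ both equal $\sum_{n<N+j_1}S\circ F^n$. The curve therefore meets its image.

Moser's theorem now gives a nearly horizontal $C^3$ arc $\gamma(t)$, $|t|\le5$, with

$$B\gamma(t)=\gamma(t+1),\qquad A\gamma(t)=\gamma(t+\omega), \tag{S6}$$

wherever both sides are defined. Here $\omega$ is irrational and $|\omega|<1/4$.

*Step 5: unfolding.* Since $j_1p+l_1N=1$, the words $A,B$ form a basis of the free abelian group on $F,U$. Let $[\,\cdot\,]$ be the homomorphism to $\mathbb R$ with $[A]=\omega$ and $[B]=1$. It is injective.

Each $g_{m+1}$ equals $g_mB$ or $g_mBA^{-1}$, so $[g_m]$ increases in steps of $1$ or $1-\omega$. By (S6), the definitions

$$\gamma([g_m]+t)=g_m\gamma(t),\qquad|t|\le2,$$

agree on overlaps and extend $\gamma$ to all of $\mathbb R$. Each $g_m$ involves fewer than $N$ iterates of $F$. Hence (S5) shows that the curve stays near $Y=c/\beta$, and that $\varphi$ increases strictly along it.

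Finally, $Ug_m=g_{m+N}$, while $Fg_m$ equals $g_{m+p}$ or $g_{m+p}A$. Therefore

$$U\gamma(t)=\gamma(t+[U]),\qquad F\gamma(t)=\gamma(t+[F]).$$

The curve projects to a closed invariant graph, on which $F$ is the rotation with irrational rotation number $[F]/[U]$. ∎
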